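# Finite Determination of Invariant Regions in Dynamic Financial Networks: A Sharp Count of the Orthants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic cross-holding model of Stella, Bauso, Blanchini and Colaneri, each of the $2^n$ orthants of the state space represents a set of failed organizations. The maximal invariant region around an equilibrium interior to an orthant is defined by infinitely many linear inequalities. Those authors showed that finitely many suffice in the two orthants where nobody or everybody fails. We determine how far this result extends under their assumptions, which include a nonsingular cross-holding matrix with zero diagonal. In every network, at least $n^2-n+2$ orthants have a finitely determined region whenever they contain an interior equilibrium. This number is optimal. For each $n\ge4$ we construct a network with a stable equilibrium in every orthant in which all the other $2^n-(n^2-n+2)$ regions are not even semialgebraic. For almost every cross-holding matrix of order $n\ge 4$, finite determination fails in at most $2(n-3)$ orthants, and this bound is attained on an open set of matrices.

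**Index Terms.** Financial network; Cascading failures; Invariance; Finite determination; Positive systems.

## I. Introduction

After a wave of defaults, a regulator needs to know whether the list of failed organizations is final. Losses travel along chains of cross-holdings, so an organization may survive the initial shock and fail much later. It is natural to ask how long the list must remain unchanged before it is certain never to change again.

We study this question in the model of [1], [2]. The states whose list of failures never changes form an invariant region inside one orthant. The region is *finitely determined* if a fixed number of time steps decides membership, whatever the initial state. It is then a polyhedron, and the smallest cash injection that reaches it is given by a linear program.

*Related Works.* Network models of financial contagion go back to Eisenberg and Noe [3]. The combination of cross-holdings and failure costs used here is that of Elliott, Golub and Jackson [4], and its dynamic version is due to Stella *et al.* [1]. In [2, Theorem 5], the same authors prove finite determination in the positive and the negative orthant. They remark that it cannot be proved for the other orthants, because the relevant matrices are no longer nonnegative. They do not give an example where it fails.

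For stable observable linear systems with *bounded* output constraints, finite determination is a theorem of Gilbert and Tan [5]. See [6] for a survey and [7] for bounds on the number of steps. These results do not cover orthants, which are unbounded. In the unbounded case the question is dual to the polyhedrality of a reachable cone under nonnegative inputs. Farina and Benvenuti [8], [9] characterized this property for single-input systems, and it can fail there. The eigenvector test in Lemma 2 below is also known, from positive controllability [10] and from the termination of linear loops [11]. All these works treat one constraint set at a time. Here the $2^n$ constraint sets share one matrix, and we ask how many of them can fail together.

*Contribution.* There are three results.

1. The number $2$ in [2, Theorem 5] can be raised to $n^2-n+2$, and no further (Theorems 3 and 4). In particular, finite determination holds in every orthant of every network exactly when $n\le3$.
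2. For $n\ge4$ and almost every matrix, at most $2(n-3)$ orthants are exceptional, and this is sharp (Theorem 5).
3. For irreducible networks, under an eigenvector condition that holds in the exceptional orthants of our construction, shocks of size $R$ require a number of steps asymptotic to an explicit multiple of $\log R$ (Theorem 6).

Section II recalls the model, and Section III reduces the problem to one about cones. Section IV treats individual orthants, and Section V counts them. Section VI considers bounded shocks, and Section VII concludes.

**Notation.** Let $N=\{1,\dots,n\}$ with $n\ge2$. The vector of ones is $\mathbb 1$, the indicator vector of $F\subseteq N$ is $\mathbb 1_F$, and $\|\cdot\|$ is the $1$-norm. Inequalities are entrywise, and $x>0$ means that every entry is positive. *Orthant $F$* is the closed set $\{x:Jx\ge0\}$, where $J=\mathrm{diag}(\mathbb 1-2\,\mathbb 1_F)$. It is *mixed* if $F\ne\emptyset,N$.

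A *mode* of a matrix is a real eigenvector whose eigenvalue is positive. The spectral radius of $C$ is $\rho$. If $C\ge0$ is irreducible, then $\rho$ is a simple eigenvalue, and $u>0$ and $w>0$ denote right and left eigenvectors for it [12].

## II. Problem Formulation

The equity values $V\in\mathbb R^n$ of the organizations evolve as

$$V(t+1)=CV(t)+Dp-B\phi(V(t)-\underline V). \tag{1}$$

Here $C$ is the matrix of cross-holdings, $Dp>0$ is the income from primitive assets, $\underline V$ is the vector of failure thresholds, and $B=\mathrm{diag}(\beta)$ with $\beta>0$ contains the failure costs. The entry $\phi_i(x)$ is $1$ if $x_i<0$ and $0$ otherwise. In the variable $x=V-\underline V$,

$$x(t+1)=Cx(t)+r-B\phi(x(t)),\qquad r=(C-I)\underline V+Dp. \tag{2}$$

Throughout, $C$ is *admissible*, meaning that it satisfies the assumptions of [2]:

$$C\ge0,\qquad C_{ii}=0,\qquad \mathbb 1^\top C<\mathbb 1^\top,\qquad \det C\ne0 .$$

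In particular $\|C\|<1$, so $C^t\to0$.

Fix a set $F$ of failed organizations and let $\bar x=(I-C)^{-1}(r-B\mathbb 1_F)$. Orthant $F$ has an *interior equilibrium* if $m:=J\bar x>0$. While the failed set equals $F$, the deviation $z=x-\bar x$ obeys $z(t+1)=Cz(t)$, so such an equilibrium is locally asymptotically stable. Define

$$\mathcal P_\tau=\{z:\ JC^tz\ge-m,\ \ t=0,\dots,\tau\},\qquad \mathcal P=\bigcap_{\tau\ge0}\mathcal P_\tau . \tag{3}$$

The set $\bar x+\mathcal P$ is the region described in [2, Theorem 1]. It is the closure of the set of initial states whose failed set is $F$ at all times. Indeed, it contains these states, and if $z\in\mathcal P$ and $0\le\theta<1$, then $\theta z$ satisfies every inequality in (3) strictly.

The region is *finitely determined* if $\mathcal P=\mathcal P_\tau$ for some $\tau$.

## III. Preliminary Results

We first show that the problem depends only on $C$ and $F$. Define the cones

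$$\mathcal K_\tau=\{z:\ JC^tz\ge0,\ \ t=0,\dots,\tau\},\qquad \mathcal K=\bigcap_{\tau\ge0}\mathcal K_\tau .$$

A set is *semialgebraic* if it is described by a finite Boolean combination of polynomial inequalities.

**Lemma 1.** Let orthant $F$ have an interior equilibrium. The following are equivalent:

- (a) $\mathcal P=\mathcal P_\tau$ for some $\tau$;
- (b) $\mathcal K=\mathcal K_\tau$ for some $\tau$;
- (c) $\mathcal P$ is semialgebraic.

*Proof.* The recession cones of $\mathcal P$ and $\mathcal P_\tau$ are $\mathcal K$ and $\mathcal K_\tau$, so (a) implies (b). Clearly (a) implies (c).

Assume (b), and let $g$ be a row of $JC^t$. It is nonnegative on $\mathcal K_\tau$. By the theorems of Farkas and Carathéodory, $g$ is a nonnegative combination of linearly independent rows of $J,JC,\dots,JC^\tau$. There are finitely many such families of rows, so the coefficients sum to at most $c\|g\|$, with $c$ independent of $g$ and $t$. Hence

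$$gz\ge-c\,\|g\|\max_i m_i\qquad\text{for all }z\in\mathcal P_\tau .$$

Since $C^t\to0$, the right-hand side exceeds $-\min_im_i$ for all large $t$. The corresponding inequalities in (3) are therefore redundant, and (a) holds.

Assume (c). The boundary of $\mathcal P$ lies in the zero set of a nonzero polynomial $f$, namely the product of the nonzero polynomials that describe $\mathcal P$. Call an inequality of (3) *essential* if its hyperplane meets $\mathcal P$ in a set of dimension $n-1$. Then $f$ vanishes on that whole hyperplane, so there are at most $\deg f$ such hyperplanes. Each determines its half-space, because $z=0$ satisfies all the inequalities strictly. Choose $\tau$ so that every essential half-space occurs with some $t\le\tau$.

Let $z\notin\mathcal P$, and let $Q$ be a cube centered at $0$ that contains $z$. All but finitely many inequalities of (3) hold throughout $Q$, so $\mathcal P\cap Q$ is a full-dimensional polytope. The point $z$ violates the inequality of one of its facets. This inequality is not a side of $Q$, so it is essential. Thus $z\notin\mathcal P_\tau$, and (a) holds. ∎

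**Definition 1.** Orthant $F$ is *finitely determined for $C$* if $\mathcal K=\mathcal K_\tau$ for some $\tau$. Otherwise it is *exceptional*.

By Lemma 1, this label gives the behavior of the region for every $r$ and $B$ that place an equilibrium in the interior of the orthant. Projections of semialgebraic sets are semialgebraic. The region of an exceptional orthant therefore has no finite description by linear or semidefinite constraints, even with auxiliary variables.

We use the Perron–Frobenius theorem for cones [12, Ch. 1]: if a linear map preserves a closed, convex, pointed cone with nonempty interior, then its spectral radius is an eigenvalue with an eigenvector in the cone.

**Lemma 2.** If $\mathcal K\ne\{0\}$, then the spectral radius of $C$ on $\mathrm{span}\,\mathcal K$ is the eigenvalue of a mode in orthant $F$. If orthant $F$ contains no mode, then $\mathcal K_\tau=\{0\}$ for some $\tau$, and the orthant is finitely determined.

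*Proof.* The cone $\mathcal K$ is closed, convex, pointed and invariant under $C$, and it has nonempty interior in its span. The quoted theorem gives an eigenvector in $\mathcal K$, whose eigenvalue is positive because $C$ is nonsingular. If the orthant contains no mode, it follows that $\mathcal K=\{0\}$. The nested compact sets $\mathcal K_\tau\cap\{\|z\|=1\}$ then have empty intersection, so one of them is empty. ∎

## IV. Finite Determination in a Given Orthant

Some mixed orthants are finitely determined in every network.

**Theorem 1.** If $|F|\le1$ or $|F|\ge n-1$, then orthant $F$ is finitely determined for every admissible $C$.

*Proof.* Replacing $F$ by $N\setminus F$ replaces $\mathcal K_\tau$ by $-\mathcal K_\tau$, so we may assume $|F|\le1$. If $F=\emptyset$, then $\mathcal K=\mathcal K_0$ because $C\ge0$. This is the case treated in [2].

Let $F=\{i\}$ and $z\in\mathcal K_n$. The entries of $z$ and $Cz$ other than the $i$th are nonnegative. Since $C_{ii}=0$, we also have $(Cz)_i=\sum_{j\ne i}C_{ij}z_j\ge0$. Thus $C^tz\ge0$ for all $t\ge1$. Membership in $\mathcal K_n$ now forces $(C^tz)_i=0$ for $t=1,\dots,n$, and the Cayley–Hamilton theorem extends this to all $t\ge1$. Hence $z\in\mathcal K$. ∎

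In the other direction, a mode in the interior of a mixed orthant produces arbitrarily late defaults.

**Theorem 2.** Let $C$ be irreducible and $F$ be mixed. Suppose that $Cv=\mu v$ with $\mu>0$ and $Jv>0$. Then orthant $F$ is exceptional. If it has an interior equilibrium, there is a constant $c$ such that, for every $\tau\ge0$, some initial state with $\|x(0)-\bar x\|\le c\mu^{-\tau}$ has failed set $F$ at times $0,\dots,\tau$ and a new failure at time $\tau+1$.

*Proof.* The vector $v$ is not a multiple of $u$, so $\mu<\rho$. Scale $v$ so that $\min_{i\notin F}v_i/u_i=1$, and let $k\notin F$ attain the minimum. For $\alpha>0$ put $z=\alpha(\mu^{-\tau}v-\rho^{-\tau}u)$, so that

$$C^tz=\alpha(\mu^{t-\tau}v-\rho^{t-\tau}u). \tag{4}$$

The entries of (4) in $F$ are negative. For $t\le\tau$ we have $\mu^{t-\tau}\ge\rho^{t-\tau}$, so the entries outside $F$ are nonnegative. Hence $z\in\mathcal K_\tau$. However,

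$$(C^{\tau+1}z)_k=-\alpha(\rho-\mu)u_k<0 .$$

Thus $\mathcal K_{\tau+1}\ne\mathcal K_\tau$ for every $\tau$.

Given an interior equilibrium, fix $\alpha>m_k/((\rho-\mu)u_k)$ and start from $x(0)=\bar x+z$. By induction, $x(t)=\bar x+C^tz$ for $t\le\tau+1$, and $Jx(t)\ge m>0$ for $t\le\tau$. The choice of $\alpha$ gives $x_k(\tau+1)<0$. Finally, $\|z\|\le\alpha(\|v\|+\|u\|)\mu^{-\tau}$. ∎

*Remark.* Lemma 2 and Theorem 2 do not decide an orthant whose modes all lie on its boundary. The counts below do not require this case to be decided.

## V. The Number of Finitely Determined Orthants

We look for many orthants that contain no mode. Two features make this delicate. An eigenspace may have large dimension, and a single mode with few nonzero entries lies in a fixed fraction of all the orthants. The first lemma shows that the zero diagonal limits both effects together.

For a subspace $E\subseteq\mathbb R^n$ and $A\subseteq N$, let $E(A)$ be the space of vectors of $E$ that vanish outside $A$.

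**Lemma 3.** Let $C$ be irreducible, and let $E_1,\dots,E_q$ be its real eigenspaces for the distinct eigenvalues in $(0,\rho)$. Then

$$\sum_{j=1}^q\dim E_j(A)\le\max\{|A|-3,\,0\}\qquad\text{for all }A\subseteq N. \tag{5}$$

*Proof.* Let $d$ be the left-hand side, and assume $d\ge1$. Let $M$ be the principal submatrix of $C$ indexed by $A$, and let $\sigma$ be its spectral radius.

Bases of the spaces $E_j(A)$, restricted to $A$, give $d$ linearly independent modes of $M$. They are orthogonal to the restriction $w_A>0$ of $w$, because their eigenvalues differ from $\rho$. The nonnegative matrix $M$ also has a nonnegative eigenvector for $\sigma$, and this vector is not orthogonal to $w_A$. So $M$ has $d+1$ independent eigenvectors whose eigenvalues sum to more than $\sigma$.

Since $M$ has zero trace, its other $|A|-d-1$ eigenvalues sum to less than $-\sigma$. Each has modulus at most $\sigma$, so there are at least two of them. ∎

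The next lemma turns (5) into a count. A positive rescaling of the coordinates does not change the orthants that a subspace meets. We may therefore rescale each $E_j$ separately before adding the spaces together.

The tool is the matroid union theorem of Edmonds and Nash-Williams [13, Ch. 42], in the following form. Let $U_1,\dots,U_q$ be matrices with rows indexed by a finite set $S$, and let $\mathrm{rk}_j(T)$ be the rank of the rows $T$ of $U_j$. Consider pairwise disjoint sets $I_1,\dots,I_q\subseteq S$ such that the rows $I_j$ of $U_j$ are linearly independent. Then

$$\max\sum_j|I_j|=\min_{T\subseteq S}\Big(|S\setminus T|+\sum_j\mathrm{rk}_j(T)\Big). \tag{6}$$

Representing a union of matroids by generic rescaling is a standard idea, see [14].

**Lemma 4.** Let $n\ge3$, and let $E_1,\dots,E_q$ be any subspaces of $\mathbb R^n$ that satisfy (5). Then at least $n^2-n+2$ orthants contain no nonzero vector of $E_1\cup\dots\cup E_q$.

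*Proof.* Let $d_j=\dim E_j$ and $d=\sum_jd_j$. If $d=0$, all $2^n\ge n^2-n+2$ orthants qualify, so assume $d\ge1$. Let the columns of $U_j$ be a basis of $E_j$. By rank–nullity, $\mathrm{rk}_j(T)=d_j-\dim E_j(N\setminus T)$.

*Step 1: disjoint sets of rows.* Fix $S\subset N$ with $|S|=n-3$. For $T\subseteq S$, the set $N\setminus T$ has at least three elements, so (5) gives

$$|S\setminus T|+\sum_j\mathrm{rk}_j(T)\ \ge\ (n-3-|T|)+d-(n-|T|-3)=d .$$

By (6), there are disjoint sets $I_j\subseteq S$ of independent rows with total size at least $d$. Since $|I_j|\le d_j$, each has size exactly $d_j$. The rows $I_j$ of $U_j$ thus form a nonsingular square matrix.

*Step 2: rescaling.* For diagonal matrices $\Delta_j$, form the $n\times d$ matrix

$$U=[\,\Delta_1U_1\ \ \cdots\ \ \Delta_qU_q\,].$$

Its minor on the rows $I_1\cup\dots\cup I_q$ is a polynomial in the entries of the $\Delta_j$. This polynomial is not identically zero: for $\Delta_j=\mathrm{diag}(\mathbb 1_{I_j})$, the submatrix is block diagonal with nonsingular blocks, up to the order of its rows.

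There are finitely many sets $S$. We can therefore choose the $\Delta_j$ with positive diagonal entries so that all these minors are nonzero at once. Every $n-3$ rows of $U$ then have rank $d$. Consequently the range $E=\sum_j\Delta_jE_j$ of $U$ contains no nonzero vector with at most three nonzero entries.

*Step 3: reduction to three dimensions.* Let the columns of $Y$ be a basis of $E^\perp$. The linear relations among the rows of $Y$ are exactly the vectors of $E$, so any three rows of $Y$ are independent. Each $3\times3$ minor of $YG$ is therefore a nonzero polynomial in $G\in\mathbb R^{(n-d)\times3}$. Choose $G$ so that none of these minors vanishes.

The rows of $YG$ define $n$ great circles on the unit sphere of $\mathbb R^3$, no three through a common point. The first circle creates two regions, and for $k\ge2$ the $k$th adds $2(k-1)$. This gives the classical total of $n^2-n+2$ regions [15]. Different regions have different sign vectors. Hence $n^2-n+2$ different orthants contain a vector $y=YG\xi\in E^\perp$ with $Jy>0$.

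Suppose that one of these orthants contains a nonzero $v\in E_j$. Then $y^\top\Delta_jv=(Jy)^\top\Delta_j(Jv)>0$, which contradicts $\Delta_jv\in E$. ∎

We can now prove the lower bound, which needs no irreducibility assumption.

**Theorem 3.** For every admissible $C$ of order $n$, at least $n^2-n+2$ orthants are finitely determined. If $C$ is irreducible, at least $n^2-n$ mixed orthants satisfy $\mathcal K_\tau=\{0\}$ for some $\tau$.

*Proof.* Let $C$ be irreducible. For $n\ge3$, Lemmas 3 and 4 give at least $n^2-n$ mixed orthants that contain no mode with eigenvalue below $\rho$. For $n=2$ the same holds, since by Lemma 3 there are no such modes. A mixed orthant contains no nonzero multiple of $u$ either. Lemma 2 now gives the second claim, and adding the orthants $\emptyset$ and $N$ gives the first.

For reducible $C$ we use induction on $n$. After relabeling the organizations,

$$C=\begin{bmatrix}C_1&C_{12}\\0&C_2\end{bmatrix},$$

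where $C_2$ is irreducible. Both diagonal blocks are nonsingular with zero diagonal. Their orders $a$ and $b$ are therefore at least $2$, and both are admissible. Split $F=F_1\cup F_2$ and $z=(z_1,z_2)$ accordingly. We exhibit two disjoint families of finitely determined orthants.

In the first family, $F_2$ is one of the mixed orthants that the second claim provides for $C_2$, and $F_1$ is finitely determined for $C_1$. For large $\tau$, membership in $\mathcal K_\tau$ forces $z_2=0$, and then $C^tz=(C_1^tz_1,0)$. So $\mathcal K_\tau$ is the product of the corresponding cone for $(C_1,F_1)$ with $\{0\}$, and it stabilizes. By induction, this family has at least $(b^2-b)(a^2-a+2)$ members.

The second family consists of the sets with $F_2=\emptyset$ and $|F_1|\le1$, together with their complements. These $2(a+1)$ orthants are finitely determined by Theorem 1. None belongs to the first family, since $F_2$ is not mixed.

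With $n=a+b$, the sum of the two counts minus $n^2-n+2$ equals

$$(a^2-a)(b^2-b-1)+(b^2-b)-2a(b-1).$$

For $b=2$ this is $(a-1)(a-2)\ge0$. For $b\ge3$ it is positive, because $a^2-a\ge a$ and $b^2-b-1\ge2(b-1)$. ∎

For $n=2,3$ we have $n^2-n+2=2^n$, so no orthant is exceptional. For $n\ge4$ we show that the bound is attained.

Place organization $i$ on the unit circle at angle $\theta_i=2\pi i/n$. Fix $\kappa$ with $\cos(2\pi/n)<\kappa<1$ and any $\rho\in(0,1/2)$, and let $\varepsilon=\rho/(1+(n-1)\kappa)$. Define

$$C_{ii}=0,\qquad C_{ij}=\varepsilon\big(\kappa-\cos(\theta_i-\theta_j)\big)\ \ (i\ne j),\qquad r=\mathbb 1,\qquad B=2I. \tag{7}$$

These data arise from (1) with $\underline V=L\mathbb 1$ and $Dp=(1+(1-\rho)L)\mathbb 1$, for any $L>0$. Call $F$ an *arc* if its elements are consecutive on the circle. Counting $\emptyset$ and $N$, there are $n(n-1)+2$ arcs.

**Theorem 4.** Let $n\ge4$. The matrix $C$ in (7) is admissible and symmetric, and its off-diagonal entries are positive. Each of the $2^n$ orthants has an interior equilibrium. The region of orthant $F$ is finitely determined if $F$ is an arc, and it is not semialgebraic otherwise. In particular, exactly $n^2-n+2$ orthants are finitely determined.

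*Proof.* Symmetry is clear, and the choice of $\kappa$ makes the off-diagonal entries positive. Put $\mu=\varepsilon(1-\kappa)>0$, $\mathbf c=(\cos\theta_i)_i$ and $\mathbf s=(\sin\theta_i)_i$. Then

$$C=\mu I+\varepsilon\,(\kappa\mathbb 1\mathbb 1^\top-\mathbf c\mathbf c^\top-\mathbf s\mathbf s^\top).$$

The vectors $\mathbb 1,\mathbf c,\mathbf s$ are mutually orthogonal, and $\mathbf c^\top\mathbf c=\mathbf s^\top\mathbf s=n/2$. So $C$ has eigenvalue $\rho$ on $\mathbb 1$, eigenvalue $\mu-\varepsilon n/2<0$ on $\mathbf c$ and $\mathbf s$, and eigenvalue $\mu$ on the $(n-3)$-dimensional space

$$E=\Big\{v:\ \sum_iv_ig_i=0\Big\},\qquad g_i=(1,\cos\theta_i,\sin\theta_i).$$

Thus $C$ is nonsingular with column sums $\rho<1$, and it is admissible.

For every $F$ we have $r-B\mathbb 1_F=J\mathbb 1$, so $\bar x=J\mathbb 1+\sum_{t\ge1}C^tJ\mathbb 1$. The entries of the series have modulus at most $\rho/(1-\rho)<1$. Hence $J\bar x>0$.

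Suppose that $F$ is not an arc. Then there are $i_1,i_2,i_3,i_4$ in cyclic order with $i_1,i_3\notin F$ and $i_2,i_4\in F$. The chords $i_1i_3$ and $i_2i_4$ cross, so for some $\lambda,\lambda'\in(0,1)$,

$$\lambda g_{i_1}+(1-\lambda)g_{i_3}-\lambda'g_{i_2}-(1-\lambda')g_{i_4}=0 .$$

The coefficients define a vector $v'\in E$ such that $Jv'$ is positive at these four indices and zero elsewhere.

Three points of a circle are never collinear, so $g_{i_1},g_{i_2},g_{i_3}$ form a basis of $\mathbb R^3$. Hence there is $v''\in E$ with $v''_i=J_{ii}$ for all $i\notin\{i_1,i_2,i_3\}$. For small $\delta>0$, the mode $v=v'+\delta v''$ satisfies $Jv>0$. By Theorem 2 the orthant is exceptional, and by Lemma 1 its region is not semialgebraic.

Only the $n^2-n+2$ arcs remain, and Theorem 3 forces all of them to be finitely determined. ∎

*Remark.* Any $F$ with $2\le|F|\le n-2$ fails to be an arc for some placement of the organizations on the circle. Theorem 1 therefore lists exactly the orthants that are finitely determined for every admissible matrix.

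*Remark.* The zero diagonal is essential in Theorem 3. If self-holdings were allowed, one could take $C=\mu I+\varepsilon\mathbb 1\mathbb 1^\top$ with small $\mu,\varepsilon>0$. Its eigenspace $\mathbb 1^\perp$ meets the interior of every mixed orthant. The proof of Theorem 2 would then leave only the two orthants of [2].

**Example 1.** Take $n=4$, $\kappa=0.2$ and $\rho=0.4$ in (7), so that

$$C=\begin{bmatrix}0&0.05&0.3&0.05\\0.05&0&0.05&0.3\\0.3&0.05&0&0.05\\0.05&0.3&0.05&0\end{bmatrix},\qquad \mu=0.2 .$$

The exceptional orthants are $\{1,3\}$ and $\{2,4\}$. For $F=\{2,4\}$ we have $v=(1,-1,1,-1)^\top$ and $\bar x=1.25\,v$. For any $\tau$, formula (4) with $\alpha=10$ gives the trajectory

$$x(t)=(1.25+10\cdot5^{\tau-t})\,v-10\cdot2.5^{\tau-t}\,\mathbb 1,\qquad 0\le t\le\tau+1 .$$

Organizations 1 and 3 stay at least $1.25$ above their thresholds through time $\tau$. Then $x(\tau+1)=-(0.75,\,7.25,\,0.75,\,7.25)^\top$, and all four organizations remain failed forever.

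### A. The Generic Case

For $n\ge5$, the construction (7) uses a multiple positive eigenvalue. We next determine how many exceptional orthants can survive perturbations of the holdings. Measure and topology refer to the $n^2-n$ off-diagonal entries of $C$.

**Theorem 5.** Let $n\ge4$. For almost every admissible $C$, the exceptional orthants are exactly the mixed orthants that contain a mode, and there are at most $2(n-3)$ of them. On a nonempty open set of admissible matrices there are exactly $2(n-3)$.

*Proof.* Let $e_i$ be the $i$th unit vector, and let $f_i(C)$ be the determinant of the matrix with rows $e_i^\top C^t$, $t=0,\dots,n-1$. This polynomial is nonzero at the adjacency matrix of a path through all of $N$ that starts at $i$. Indeed, in the order of the path, the rows form a triangular matrix with unit diagonal. So almost every admissible matrix has positive off-diagonal entries and satisfies $f_i(C)\ne0$ for all $i$. Since path matrices are symmetric, the same holds within the space of symmetric matrices.

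Take such a $C$. An eigenvector with $v_i=0$ would satisfy $e_i^\top C^tv=0$ for all $t$, which is impossible. Thus no eigenvector has a zero entry, and consequently every real eigenspace is a line. Lemma 2 and Theorems 1 and 2 give the stated characterization. By Lemma 3 with $A=N$, at most $n-3$ eigenvalues lie in $(0,\rho)$. Each accounts for two orthants.

Now choose such a $C$ symmetric and close to the matrix in (7). It has $n-3$ positive eigenvalues below its spectral radius, counted with multiplicity. They are simple, because $C$ is symmetric and its eigenspaces are lines. Their eigenvectors $v^1,\dots,v^{n-3}$ are orthogonal to one another and to $u$. Two vectors in the interior of the same orthant cannot be orthogonal. The vectors $\pm v^j$ therefore lie in the interiors of $2(n-3)$ different mixed orthants.

Simple real eigenvalues remain real under small real perturbations, and their eigenvectors vary continuously. The conditions $f_i(C)\ne0$ are also open. Hence the count is $2(n-3)$ for all nearby matrices, symmetric or not. ∎

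## VI. The Horizon for Bounded Shocks

In an exceptional orthant, a finite test is still possible if the size of the shock is known. For an orthant with an interior equilibrium, let $H(R)$ be the least $\tau$ such that $\mathcal P_\tau$ and $\mathcal P$ agree on the ball $\|z\|\le R$. This number is finite because $C^t\to0$. It is bounded in $R$ exactly when the orthant is finitely determined.

**Theorem 6.** Let $C$ be irreducible, and let $F$ be a mixed orthant that has an interior equilibrium and contains a mode. Let $\mu$ be the largest eigenvalue of a mode in the orthant, and assume that some mode $v$ for $\mu$ satisfies $Jv>0$. Then

$$\lim_{R\to\infty}\frac{H(R)}{\log R}=\frac1{\log(1/\mu)} .$$

*Proof.* By Theorem 2, $H(R)>\tau$ whenever $c\mu^{-\tau}\le R$. This gives the lower bound.

For the upper bound, fix $\nu\in(\mu,1)$. By Lemma 2, the spectral radius of $C$ on $\mathrm{span}\,\mathcal K$ is at most $\mu$. So there is $h\ge1$ with $\|C^hz\|<\nu^h\|z\|$ for all nonzero $z\in\mathcal K$. We claim that for some integer $s\ge1$,

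$$z\in\mathcal P_s,\quad\|z\|\ge s\qquad\Longrightarrow\qquad\|C^hz\|\le\nu^h\|z\|. \tag{8}$$

Otherwise, choose a counterexample $z_s$ for every $s$. A limit point $y$ of $z_s/\|z_s\|$ is a unit vector of $\mathcal K$ with $\|C^hy\|\ge\nu^h$, a contradiction.

Let $R\ge1$ and $\ell=\lceil\log R/(h\log(1/\nu))\rceil$, so that $\nu^{h\ell}R\le1$. Take $z\in\mathcal P_{h\ell+s+H(s)}$ with $\|z\|\le R$. The vectors $C^{hj}z$, $0\le j\le\ell$, belong to $\mathcal P_s$. Their norms never increase, and by (8) they shrink by the factor $\nu^h$ as long as they are at least $s$. Therefore $\|C^{h\ell}z\|\le s$.

Since also $C^{h\ell}z\in\mathcal P_{H(s)}$, we obtain $C^{h\ell}z\in\mathcal P$, and hence $z\in\mathcal P$. This shows that $H(R)\le h\ell+s+H(s)$. Divide by $\log R$, let $R\to\infty$, and then let $\nu\to\mu$. ∎

The hypotheses hold in every exceptional orthant of the network (7). For the generic matrices of Theorem 5, they hold in every exceptional orthant that has an interior equilibrium.

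*Remark.* As in [2], the regions above are taken in the whole orthant. If initial states are restricted to $V\ge0$, then for irreducible $C$ and mixed $F$ a finite horizon suffices. Indeed, $\mathcal K$ then contains no nonzero nonnegative vector, so by compactness the restricted sets $\mathcal P_\tau$ are bounded for large $\tau$.

This horizon, unlike that of [2, Theorem 5], cannot be bounded in terms of $C$, $r$ and $B$. The network (7) gives the same system (2) for every threshold level $\underline V=L\mathbb 1$. Since $|\bar x_i|<2$, all states with $\|z\|\le L-2$ have $V\ge0$. Each exceptional orthant therefore needs at least $H(L-2)$ steps, which tends to infinity with $L$.

## VII. Conclusions

Finite determination, previously known for two orthants, holds for at least $n^2-n+2$ orthants of every admissible network. A symmetric network with arbitrarily small cross-holdings shows that no larger number is valid. Exceptional orthants first appear with four organizations, and up to $2(n-3)$ of them persist under perturbation. We have not determined which matrices attain the bound, or whether every network has at least $n$ finitely determined orthants with exactly $k$ failures for each $1\le k\le n-1$, as the circular network does.
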